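# A Bounded Number of Random Channels Suffices for the Vectorial Mumford-Shah Functional

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a dimension reduction theorem for the vectorial Mumford-Shah functional with quadratic data term, for bounded images on a box in $\mathbb R^n$, $n\ge2$, of aspect ratio at most 3. A Gaussian projection onto $d=O(n\varepsilon^{-2}\log(n/\varepsilon))$ channels preserves the minimum up to an expected relative error $\varepsilon$. The bound does not depend on the image, its number of channels, or the weights. Moreover, any approximate minimizer for the projected image can be converted, without access to the original, into an edge set for the original with essentially the same approximation ratio in expectation. On pixel grids the same $d$ suffices at every resolution, whereas the Johnson-Lindenstrauss lemma gives a bound logarithmic in the number of pixels. There the conversion takes polynomial time for fixed $n$ and $\varepsilon$, in real arithmetic. Two examples show that the factors $\varepsilon^{-2}$ and $n$ are each necessary.

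## 1. Introduction

### 1.1. The Cost of Many Channels

The Mumford-Shah model [17] approximates an image $f:\Omega\to\mathbb R^k$ by a piecewise smooth function. In its weak form one minimizes

$$MS_f(u)=\int_\Omega|u-f|^2\,dx+\alpha\int_\Omega|\nabla u|^2\,dx+\lambda\,\mathcal H(J_u),\tag{1}$$

where $J_u$ is the jump set and $\mathcal H$ is the $(n-1)$-dimensional Hausdorff measure. We write $m(f)$ for the infimum. The case $\alpha=\infty$, meaning $\nabla u=0$, is the piecewise constant model.

All channels share one jump set, and this coupling makes large $k$ difficult. A discretization of the full color space grows exponentially in $k$, and the elementary estimate for separate processing of the channels loses a factor $k$. For hyperspectral images and feature maps, $k$ is in the hundreds or more. We ask how many channels are really needed to solve the problem to a given accuracy.

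### 1.2. Related Work

Convex liftings of the scalar functional go back to [1, 21]. They are not exact in general [5]. Mora [16] lifted the vectorial functional to the full color space. Strekalovskiy, Chambolle and Cremers [22], whose paper is our starting point, avoided the exponential size by lifting each channel separately and sharing the jump penalty. Their functional agrees with (1) on graph functions, but they give no a priori bound on the energy of a rounded solution. Projections of the channels are used in practice [15], and [9] gives recovery guarantees from compressive measurements under a model with few spectral sources.

On a grid with $N$ pixels, the energy of a fixed edge set is its length penalty plus a nonnegative combination of squared color differences. The Johnson-Lindenstrauss lemma [12] therefore allows $O(\varepsilon^{-2}\log N)$ channels. We know of no better general bound for (1), and this one is void in the continuum.

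The closest results concern clustering. Makarychev, Makarychev and Razenshteyn [14], improving on [7], showed that $O(\varepsilon^{-2}\log(s/\varepsilon))$ dimensions preserve all clusterings into $s$ parts. In (1), however, the number of regions is unbounded. For uniform facility location, where it is also unbounded, Huang, Jiang, Krauthgamer and Yue [11], improving on [19], preserve the optimal value with $O(\varepsilon^{-2}D\log(D/\varepsilon))$ dimensions. Here $D$ is the doubling dimension of the data. Our bound has the same shape, but involves only the dimension of the image domain. The set of colors is arbitrary.

Several of our tools have precedents. Charging a small set of distorted pairs to an optimal solution is the strategy of [14]. A bottom-up stopping rule appears in [11], and recursive splitting along sparse cuts in [13]. Piecewise Poincaré inequalities were proved by Friedrich [8]. The heat kernel estimate is Nash's [18]. The nonlocal integrals of Section 3.5 resemble those of [4, 10, 20].

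### 1.3. Contributions

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a box of aspect ratio at most 3, and let $f$ be bounded. Let $G$ be a normalized Gaussian matrix with $d\ge Cn\varepsilon^{-2}\log(n/\varepsilon)$ rows, where $C$ is universal. We prove the following for all $k$, $\alpha\in(0,\infty]$ and $\lambda>0$.

- The projected image $Gf$ determines the minimum: $\mathbb E|m(Gf)-m(f)|\le4\varepsilon\,m(f)$.
- It also determines near-optimal edges. From $Gf$ and any $\rho$-approximate minimizer for $Gf$, we construct an edge set whose expected energy for $f$ is at most $(1+2\varepsilon)\rho\,m(f)$.
- A number of *scalar* problems depending only on $n$ solves the vectorial problem, in expectation, up to a factor depending only on $n$.
- The same statements hold on pixel grids. For fixed $n$ and $\varepsilon$ the construction takes polynomial time in real arithmetic, counting eigendecompositions as elementary steps.
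- For $k$ large compared with $d$, no oblivious linear projection allows edge recovery with excess energy below order $d^{-1/2}$. Gaussian projections also need $d$ at least of order $n$.

## 2. Preliminaries

A *box* is an open axis-parallel box whose sides differ by a factor of at most 3. We refer to [2] for $SBV$ functions and sets of finite perimeter. A function is *admissible* if it is bounded, belongs to $SBV$ and has finite energy. Truncation shows that boundedness does not change the infimum.

An *edge set* is a Borel set $K$ with $\mathcal H(K)<\infty$. Inclusions of edge sets are understood up to $\mathcal H$-null sets. We put

$$D_K(f)=\inf_{J_u\subset K}\int_\Omega|u-f|^2+\alpha|\nabla u|^2,\qquad E_f(K)=D_K(f)+\lambda\mathcal H(K),\tag{2}$$

so that $m(f)=\inf_KE_f(K)$. The same quantities on a box $R\subset\Omega$ are written $MS_f(u;R)$, $E_f(K;R)$ and $m_R(f)$.

When working in $R$, we write $\partial^*A$ for the essential boundary of $A$ inside $R$, and $P(A)=\mathcal H(\partial^*A)$. With $\beta=1-1/n$,

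$$|A|^\beta\le6n\,P(A)\qquad\text{if }|A|\le|R|/2.\tag{3}$$

To check the constant, let $R$ be the unit cube and $P_i=|D_i1_A|(R)$. The essential projection of $A$ along the $i$-th axis has measure at most $P_i+|A|$. The Loomis-Whitney inequality then gives $|A|^\beta\le\frac1n\sum_iP_i+|A|$. Since $|A|\le(1-\frac1{2n})|A|^\beta$, we get $|A|^\beta\le2\sum_iP_i$. Stretching the axes costs a factor 3.

Convexity of $R$ gives the translation estimate

$$|\{x\in A: x+z\in R\setminus A\}|\le|z|\,P(A).\tag{4}$$

Balls $B_r(x)$ are closed, and $\sigma\le34$ is the area of the unit sphere. For a pair $(x,y)$ we abbreviate $\delta f=f(x)-f(y)$.

Until Theorem 1 we take $0<\varepsilon\le1/10$ and set $\kappa=n/\varepsilon$. The letters $c,C$ denote positive universal constants, and

$$a\lesssim b\quad\text{means}\quad a\le\kappa^{Cn}b .$$

The matrix $G\in\mathbb R^{d\times k}$ has independent $N(0,1/d)$ entries. For $z\neq0$ and $0<a\le1$, the chi-square Chernoff bound reads $\Pr(|Gz|^2\le a|z|^2)\le(ae^{1-a})^{d/2}$. Applying it at $1-\varepsilon$ and at $a$, and taking the geometric mean, we get for $d\ge12$ and all $a>0$

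$$\Pr\big((1+\varepsilon)|Gz|<|z|,\ \ |Gz|^2\le a|z|^2\big)\le e^{-\varepsilon^2d/8}\min(1,ea)^3.\tag{5}$$

## 3. The Channel Reduction

### 3.1. Fixed Edge Set

For fixed $K$, the quantity $D_K(f)=\sum_iD_K(f_i)$ is a sum of copies of one quadratic form. Hence $\mathbb E\,D_K(Gf)=D_K(f)$, and

$$\mathbb E\,m(Gf)\le m(f).\tag{6}$$

### 3.2. Contribution: Edge Sets Chosen after Projection

The reverse inequality is harder, because a competitor for $Gf$ can exploit accidental coincidences of projected colors. For example, it may join distant regions by a thin corridor.

We first add a few edges to the competitor, so that its regions have no bottlenecks and its residual is nowhere concentrated. We then show that only *critical pairs* of points matter, namely those with $|\delta f|^2|x-y|$ comparable to $\lambda$. Their total weight, over all scales, is controlled by $m(f)$. It therefore suffices that $G$ preserve most of them, and no union bound is needed.

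Call a box *short* if its sides are at most $\kappa^4\sqrt\alpha$. For $\alpha=\infty$ every box is short. We treat short boxes first and glue them in Theorem 1.

### 3.3. Sealing an Edge Set

Let $\eta=\varepsilon/(24n^2)$.

**Proposition 1.** *For every edge set $K$ in a box $R$ there are an edge set $K^\sharp\supset K$ with $\mathcal H(K^\sharp)\le(1+\varepsilon)\mathcal H(K)$ and a countable partition of $R$ into cells $S$ with $\partial^*S\subset K^\sharp$, such that*

$$\mathcal H(\partial^*A\setminus K^\sharp)\ge\eta|A|^\beta\tag{7}$$

*for every set $A$ of finite perimeter that lies in a cell $S$ and has $|A|\le|S|/2$.*

*Proof.* Start with $K_0=K$ and the single cell $A_0=R$. Call $A$ *cheap* if it violates (7) for the current edge set and partition. At step $i$, choose a cheap set $A_i$ whose volume is at least half the supremum over cheap sets. Split it off from its cell and put $K_i=K_{i-1}\cup\partial^*A_i$.

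By concavity, splitting $A$ from $S$ increases $\sum_S|S|^\beta$ by at least $(1-\beta)|A|^\beta=|A|^\beta/n$. Applying (3) to all cells except a largest one gives

$$\sum_{j=1}^i|A_j|^\beta\le n\Big(\sum_S|S|^\beta-|R|^\beta\Big)\le12n^2\,\mathcal H(K_i).$$

Thus $\mathcal H(K_i)\le\mathcal H(K)+\frac\varepsilon2\mathcal H(K_i)$, which gives the length bound.

If the process never stops, then $\sum_j|A_j|<\infty$. The sets $A_j\setminus\bigcup_{i>j}A_i$ therefore partition almost all of $R$, and we discard the null ones. Put $K^\sharp=\bigcup_iK_i$. The inequality $|D1_S|\le\mathcal H\llcorner K^\sharp$ passes to the limit cells. A set violating (7) in the limit would be cheap at every late step, which contradicts $|A_i|\to0$. ∎

We call $K^\sharp$ the *sealing* of $K$. By (3),

$$\sum_SP(S)\le2\mathcal H(K^\sharp),\qquad\sum_{|S|\le|R|/2}|S|^\beta\le12n\,\mathcal H(K^\sharp).\tag{8}$$

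If $\partial^*U\subset K$, then (7) forces each cell to lie in $U$ or in its complement. We identify each cell with its set of density points and write $\ell_S=\operatorname{diam}S\ge|S|^{1/n}$.

**Proposition 2.** *In a short box, the cells of a sealing have the following properties.*

*(a) $|S\cap B_r(x)|\gtrsim r^n$ for $x\in S$ and $0<r\le\ell_S$.*

*(b) If $u$ is admissible, $J_u\subset K^\sharp$, and $\bar u$ is the cellwise mean of $u$, then $\int_R|h-\bar u|^2\lesssim MS_h(u;R)$ for every bounded $h$.*

*(c) Each cell has a symmetric kernel $p_S$ with $0\le p_S\lesssim1/|S|$ and $\int_Sp_S(x,y)\,dy=1$, such that the forms $\Phi_S(h)=\frac12\iint_{S\times S}p_S|\delta h|^2$ satisfy*

$$D_{K^\sharp}(h)\le\sum_S\Phi_S(h)\le(1+\varepsilon)D_{K^\sharp}(h)$$

*for every bounded $h$, with any number of channels.*

*Proof.* (a) Let $V(r)=|S\cap B_r(x)|>0$. While $V\le|S|/2$, inequality (7) gives $V'\ge\eta V^\beta$ almost everywhere, so $V(r)\ge(\eta r/n)^n$. Hence $V(r)>|S|/2$ for $r>r_0=(n/\eta)(|S|/2)^{1/n}$. Any two such balls meet, so $\ell_S\le2r_0$. In both cases $V(r)\ge(\eta r/2n)^n$ for $r\le\ell_S$.

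(b) Consider the scalar functions $h\in L^2(S)$ whose truncations, extended by zero, are in $SBV(R)$ with jumps in $K^\sharp$. On those with $\nabla h\in L^2$, set $\mathcal E(h)=\int|\nabla h|^2$.

This form is densely defined, decreases under truncation and vanishes on $1_S$. It is lower semicontinuous in $L^2$, hence closed. Indeed, the jump part of a truncation at height $t$ is dominated by $2t\,\mathcal H\llcorner K^\sharp$, and this bound passes to weak limits. Its generator $L\ge0$ thus defines symmetric Markov operators $e^{-tL}$ and $(I+\alpha L)^{-1}$.

If $h$ has median zero, the coarea formula and (7) give $\|h\|_{n/(n-1)}\le\eta^{-1}\|\nabla h\|_1$. Apply this to $h|h|$, first for bounded $h$, and interpolate $L^2$ between $L^1$ and $L^{2n/(n-1)}$. We obtain Nash's inequality

$$\|h\|_2^{1+2/n}\le2\eta^{-1}\,\mathcal E(h)^{1/2}\,\|h\|_1^{2/n}.\tag{9}$$

It also holds when $h$ has mean zero, because the mean minimizes the $L^2$ deviation and the median the $L^1$ deviation. For such $h$ it implies

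$$\|h\|_2^2\le4\eta^{-2}|S|^{2/n}\mathcal E(h).\tag{10}$$

Since $|S|^{2/n}\le\kappa^8\alpha$, summing (10) over cells and channels proves (b).

(c) For $\alpha=\infty$, take $p_S=1/|S|$. Otherwise let $h$ have mean zero and put $\varphi(t)=\|e^{-tL}h\|_2^2$. The semigroup contracts $L^1$, so (9) gives $(\varphi^{-2/n})'\ge\eta^2n^{-1}\|h\|_1^{-4/n}$. With $\Pi$ the averaging operator, it follows that

$$\|e^{-tL}-\Pi\|_{L^1\to L^2}^2\le4\big(n/(\eta^2t)\big)^{n/2}.$$

By symmetry, the right side also bounds the kernel of $e^{-2tL}-\Pi$. Taking $2t=\varepsilon\alpha$ and using shortness, we see that the Markov operator $e^{-\varepsilon\alpha L}(I+\alpha L)^{-1}$ has a kernel $p_S\lesssim1/|S|$.

The minimization in (2) decouples over cells: by (8), restrictions to cells and uniformly bounded sums over cells stay in $SBV$. The contribution of $S$ is $\langle h,\alpha L(I+\alpha L)^{-1}h\rangle$. The claim now follows from the spectral theorem and

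$$\frac s{1+s}\le1-\frac{e^{-\varepsilon s}}{1+s}\le(1+\varepsilon)\frac s{1+s},\qquad s\ge0.\qquad∎$$

### 3.4. The Decoded Edge Set

In the next construction, $w$ stands for the projected image. The original image is not used.

**Proposition 3.** *There is a number $\Lambda=\kappa^{Cn}\ge\max(1/\varepsilon,136)$ with the following property. Let $R$ be short, $w$ bounded, $v$ admissible, and $E=MS_w(v;R)$. From $w$ and $v$ one can construct a sealed edge set $K\supset J_v$ and vectors $c_S$ such that*

$$\lambda\mathcal H(K)\le\lambda\mathcal H(J_v)+4\varepsilon E,\tag{11}$$

*and the function $g=|w-c_S|$ on $S$ satisfies, for $x\in S$ and $0<r\le\ell_S$,*

$$|S\cap B_r(x)|\ge\frac{r^n}\Lambda,\qquad\frac1{|S\cap B_r(x)|}\int_{S\cap B_r(x)}g^2\le\frac{\Lambda\lambda}r,\qquad p_S\le\frac\Lambda{|S|}.\tag{12}$$

*Moreover,*

$$\int_Rg^2+\lambda\sum_{|S|\le|R|/2}|S|^\beta\le\Lambda E.\tag{13}$$

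*Proof.* Seal $J_v$, and let $\bar v$ be the cellwise mean of $v$. The measure $\mu=|w-\bar v|^2dx$ on $R$ has bounded density. By Proposition 2(b), $\mu(R)\le\Lambda_1E$ with $\Lambda_1=\kappa^{Cn}$. Put $\tau=2n\Lambda_1\lambda/\varepsilon$.

Go through the dyadic cubes from fine to coarse. Select a cube $Q$ of side $\ell(Q)$ if the part of $Q$ not covered by previously selected cubes has mass at least $\tau\ell(Q)^{n-1}$. Very small and very large cubes never qualify, so the selection is finite. The selected boundaries have total area at most $2n\mu(R)/\tau\le\varepsilon E/\lambda$.

These boundaries divide $R$ into regions $U$. Each region is a selected cube minus the smaller selected cubes, or the complement of all selected cubes. After a cube $Q$ has been examined, its uncovered mass is below $\tau\ell(Q)^{n-1}$. Just before, by summing over its children, that mass is below $2\tau\ell(Q)^{n-1}$. Consequently $\mu(U\cap Q)\le2\tau\ell(Q)^{n-1}$ for every region $U$ and every dyadic $Q$. Thus $\mu(U\cap B_r(x))\lesssim\lambda r^{n-1}$.

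Add the selected boundaries to the edge set and seal again, obtaining $K$. Then $\lambda\mathcal H(K)\le(1+\varepsilon)\big((1+\varepsilon)\lambda\mathcal H(J_v)+\varepsilon E\big)$, which gives (11). Each new cell lies in one region and in one old cell. Let $c_S$ be the value of $\bar v$ on it. Now (12) and (13) follow from Proposition 2 and (8). ∎

### 3.5. Critical Pairs

Let $f$ and $w$ be two bounded images on a short box $R$. Call $(x,y)$ *contracted* if $|\delta f|>(1+\varepsilon)|\delta w|$. Put

$$M=\Lambda^3,\qquad\Gamma=16\Lambda M^2,\qquad\ell_0=(|R|/2)^{1/n}.$$

Let $\mathcal C$ be the set of contracted pairs with $|\delta w|^2|x-y|\le\Gamma\lambda$. Let $\mathcal C_0$ be the set of contracted pairs with $|\delta w|^2\ell_0\le\Gamma\lambda$. Define

$$W_R=\iint_{\mathcal C}\frac{|\delta f|^4}{\lambda|x-y|^{n-1}}\,dx\,dy+\frac2{|R|}\iint_{\mathcal C_0}|\delta f|^2\,dx\,dy.\tag{14}$$

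This quantity does not depend on any competitor.

**Proposition 4.** *If $w=Gf$ and $d\ge12$, then $\mathbb E\,W_R\lesssim e^{-\varepsilon^2d/8}\,m_R(f)$.*

*Proof.* Take any admissible $u$, put $E=MS_f(u;R)$ and seal $J_u$. Denote the cells by $T$, and write $f=a+b$, where $a=\bar u$ has the value $a_T$ on $T$. By Proposition 2(b) and (8),

$$\|b\|_2^2+\lambda\sum_TP(T)\lesssim E.$$

For $s>0$, let $\mathcal P_s$ be the set of pairs with $s\lambda\le|\delta f|^2|x-y|<2s\lambda$. We claim that

$$\iint_{\mathcal P_s}\frac{\lambda\,dx\,dy}{|x-y|^{n+1}}\lesssim(1+1/s)\,E.\tag{15}$$

Pairs with $|b(x)|\ge|\delta f|/4$ satisfy $|x-y|\ge s\lambda/(16|b(x)|^2)$. They contribute at most $16\sigma\|b\|_2^2/s$, and the same holds with $y$ in place of $x$.

For the remaining pairs, $|\delta f|/2\le|\delta a|\le3|\delta f|/2$. So $x$ and $y$ lie in different cells $T$ and $T'$, and

$$h/4\le|x-y|\le9h/2,\qquad h=s\lambda/|a_T-a_{T'}|^2.$$

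Thus each pair of cells contributes at one scale only. By symmetry we may assume $|T|\le|T'|$. Put $\rho=|T|^{1/n}$.

For fixed $T$, the pairs with $|x-y|\ge\rho$ contribute at most $\sigma\lambda|T|^\beta\lesssim\lambda P(T)$, by (3). For the pairs with $|x-y|<\rho$, Proposition 2(a) shows that $T'$ occupies volume $\gtrsim\rho^n$ in the $2\rho$-neighborhood of $T$. That neighborhood has volume $\lesssim\rho^n$, again by Proposition 2(a). Hence only $\lesssim1$ cells $T'$ occur. By (4), each contributes at most

$$\lambda P(T)\int_{h/4\le|z|\le9h/2}|z|^{-n}dz=\sigma\log(18)\,\lambda P(T).$$

Summing over $T$ proves (15).

On $\mathcal P_s$, the first integrand in (14) is at most $4s^2\lambda|x-y|^{-n-1}$. By (5), a pair in $\mathcal P_s$ belongs to $\mathcal C$ with probability at most $e^{-\varepsilon^2d/8}\min(1,e\Gamma/s)^3$. Since

$$\sum_{s\in2^{\mathbb Z}}(s^2+s)\min(1,e\Gamma/s)^3\le C\Gamma^2\lesssim1,$$

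the first term of (14) has expectation $\lesssim e^{-\varepsilon^2d/8}E$.

For the second term, (5) gives $\mathbb E\,|\delta f|^21_{\mathcal C_0}\le e\Gamma e^{-\varepsilon^2d/8}\min(|\delta f|^2,\lambda/\ell_0)$. Separating pairs in the same cell from pairs in different cells, we find

$$\frac1{|R|}\iint\min\Big(|\delta f|^2,\frac\lambda{\ell_0}\Big)\le4\|b\|_2^2+2\lambda\sum_{|T|\le|R|/2}|T|^\beta\lesssim E.$$

Finally, take the infimum over $u$. ∎

The next statement is deterministic. It says that $W_R$ controls the loss for all competitors at once.

**Proposition 5.** *For every bounded $f$, the edge set of Proposition 3 satisfies*

$$E_f(K;R)\le(1+50\varepsilon)\,MS_w(v;R)+2\Lambda^5W_R.$$

*Proof.* Fix a cell $S$. Write $\ell=\ell_S$, $p=p_S$ and $\gamma^2=4\Lambda\lambda/\ell$, and split $S$ according to the size of the residual:

$$S_0=\{g\le\gamma\},\qquad Y=\{g\le M\gamma\},\qquad X=S\setminus Y.$$

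By (12) with $r=\ell$, we have $|S|\ge\ell^n/\Lambda$, $|S_0|\ge\frac34|S|$ and $|X|\le|S|/M^2$. Let $f_0$ be the mean of $f$ over $S_0$, and put

$$F=|f-f_0|,\qquad\tilde g=\max(g,\gamma),\qquad S^*=\{F>5\tilde g\}.$$

Let $W_S$ be the first integral in (14), restricted to $S\times S$.

*Step 1: moderate residuals.* Pairs in $Y\times Y$ satisfy $|\delta w|^2\le\Gamma\lambda/\ell$. The contracted ones therefore belong to $\mathcal C$.

Let $x\in Y\cap S^*$ and $y\in S_0$. If $(x,y)$ is not contracted, then $|\delta f|\le2(1+\varepsilon)\tilde g(x)\le F(x)/2$. Since $F(x)$ is at most the mean of $|\delta f|$ over $y\in S_0$, Jensen's inequality yields

$$F(x)^4\le\frac{16}{|S_0|}\int_{S_0}|\delta f|^41_{\mathcal C}\,dy.$$

As $\gamma^2|S_0|\ge3\lambda\ell^{n-1}$, we conclude that

$$\int_{Y\cap S^*}F^4/\tilde g^2\le6W_S.\tag{16}$$

*Step 2: large residuals.* We compare each $x\in X$ with nearby points whose residual is much smaller. Define

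$$r(x)=\frac{4\Lambda M^2\lambda}{g(x)^2}<\ell,\qquad U(x)=\{y\in S\cap B_{r(x)}(x):g(y)\le g(x)/M\}.$$

By (12) and Chebyshev's inequality, $|U(x)|\ge r(x)^n/(2\Lambda)$. For $y\in U(x)$ we have $\tilde g(y)\le g(x)/M$ and $|\delta w|\le(1+\varepsilon)g(x)$. It follows that

$$|\delta w|^2|x-y|\le\Gamma\lambda,\qquad|x-y|\le\frac{4\Lambda\lambda}{\tilde g(y)^2},\qquad g(x)^2|U(x)|\ge2M^2\lambda|x-y|^{n-1}.\tag{17}$$

Let $X^*=\{x\in X:F(x)>(1+4\varepsilon)g(x)\}$, a set which contains $X\cap S^*$. Take $x\in X^*$ and $y\in U(x)$. If $F(y)\ge\varepsilon F(x)$, then $F(y)\ge\varepsilon M\tilde g(y)$, so $y\in S^*$. Otherwise

$$|\delta f|>(1-\varepsilon)F(x)>(1+\varepsilon)^2g(x)\ge(1+\varepsilon)|\delta w|,$$

so $(x,y)\in\mathcal C$. In either case

$$F(x)^4\le16|\delta f|^41_{\mathcal C}+\varepsilon^{-4}F(y)^41_{S^*}(y).$$

Average over $y\in U(x)$, divide by $g(x)^2$ and integrate over $X^*$. For $J=\int_{X^*}F^4/g^2$, the bounds (17) and Fubini's theorem give

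$$J\le\frac8{M^2}W_S+\frac{2\sigma\Lambda}{\varepsilon^4M^2}\int_{S^*}\frac{F^4}{\tilde g^2}\le W_S+\frac12(J+6W_S).$$

The last step uses (16) and $\Lambda\ge\max(1/\varepsilon,4\sigma)$. Since $f$ is bounded, $J$ is finite, and so $J\le8W_S$. On $X^*$ we have $F^2\le F^4/g^2$. Therefore

$$\int_XF^2\le(1+4\varepsilon)^2\int_Xg^2+8W_S.\tag{18}$$

*Step 3: the energy of the cell.* Put $I_S=|S|^{-1}\iint_{Y\times Y}|\delta f|^21_{\mathcal C}$. Jensen's inequality over $S_0$ gives $\int_YF^2\le6\int_Sg^2+2I_S$. With (18),

$$\int_SF^2\le8\int_Sg^2+2I_S+8W_S.\tag{19}$$

Write $\Phi_S=\Phi^Y+\Phi^X$, where $\Phi^Y$ collects the pairs in $Y\times Y$. By (12),

$$\Phi^Y(f)\le(1+\varepsilon)^2\Phi^Y(w)+\tfrac12\Lambda I_S.$$

Also $\int_Xp(x,y)\,dx\le\Lambda^{-4}$ for every $y$. By Cauchy-Schwarz, $\iint_{X\times S}p\,|h(x)||h(y)|\le\Lambda^{-2}\int_S|h|^2$ for any $h$. Expanding the square in $\Phi^X$ thus shows that

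$$\Big|\Phi^X(h)-\int_X|h|^2\Big|\le3\Lambda^{-2}\int_S|h|^2 .$$

Apply this to $h=f-f_0$ and to $h=w-c_S$, and insert (18) and (19). The result is

$$\Phi_S(f)\le(1+4\varepsilon)^2\Phi_S(w)+30\Lambda^{-2}\int_Sg^2+\Lambda I_S+9W_S.\tag{20}$$

*Step 4: summation.* If $|S|\le|R|/2$, we use $|\delta f|^2\le\Lambda^{-3}\lambda/\ell+\Lambda^3\ell|\delta f|^4/\lambda$ and $\ell/|S|\le\Lambda|x-y|^{1-n}$. These give

$$I_S\le\Lambda^{-3}\lambda|S|^\beta+\Lambda^4W_S.$$

At most one cell has $|S|>|R|/2$. For that cell $\ell\ge\ell_0$, so $I_S$ is at most the second term of (14).

Summing (20) and using Proposition 2(c) and (13), we obtain

$$D_K(f)\le(1+12\varepsilon)D_K(w)+30\varepsilon E+2\Lambda^5W_R.$$

Since $J_v\subset K$, we have $D_K(w)+\lambda\mathcal H(J_v)\le E$. Adding (11) completes the proof. ∎

### 3.6. The Reduction Theorem

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds. Let $n\ge2$, $0<\varepsilon\le1/2$ and*

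$$d\ge Cn\varepsilon^{-2}\log(n/\varepsilon).$$

*Let $\Omega\subset\mathbb R^n$ be a box, $\alpha\in(0,\infty]$ and $\lambda>0$. There is a rule assigning an edge set $K(w,v)$ to each bounded $w:\Omega\to\mathbb R^d$ and each admissible $v:\Omega\to\mathbb R^d$, with the following property. For every $k$ and every $f\in L^\infty(\Omega;\mathbb R^k)$ there is a random variable $Z\ge0$ such that*

$$E_f\big(K(Gf,v)\big)\le(1+\varepsilon)\,MS_{Gf}(v)+Z\qquad\text{for all admissible }v,\tag{21}$$

*and $\mathbb EZ\le e^{-c\varepsilon^2d}\,m(f)\le\varepsilon\,m(f)$.*

*Proof.* It suffices to take $\varepsilon\le1/10$ and prove (21) with $1+C\varepsilon$ in place of $1+\varepsilon$. Put $q=\lceil\kappa\rceil$ and $\omega=\kappa\sqrt\alpha$. If the shortest side of $\Omega$ is at most $4q\omega$, then $\Omega$ is short, and Propositions 3–5 apply directly.

Otherwise write $\Omega=\prod_i(0,L_i)$, and fix a shift $s\in\{0,\dots,q-1\}^n$. On the $i$-th axis, mark the intervals $(j\omega,(j+1)\omega)\subset(q\omega,L_i-q\omega)$ with $j\equiv s_i\pmod q$. Cover $(0,L_i)$ by consecutive open intervals whose overlaps are exactly the marked ones. Their lengths lie between $q\omega$ and $3q\omega$. Their products therefore form a cover $\mathcal R_s$ of $\Omega$ by short boxes.

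Each coordinate of a point is marked for at most one value of $s_i$. Averaged over $s$, a point thus lies in at most $(1+1/q)^n\le1+2\varepsilon$ boxes. Choose $s$ with

$$\sum_{R\in\mathcal R_s}MS_w(v;R)\le(1+2\varepsilon)MS_w(v).$$

Let $K_R$ be given by Proposition 3, and set $K(w,v)=\bigcup_{R\in\mathcal R_s}K_R$.

Linear interpolation across the marked intervals yields a partition of unity $(\chi_R)$ with $\sum_R|\nabla\chi_R|\le2n/\omega$. Given admissible $u_R$ with jumps in $K_R$, put $u=\sum_R\chi_Ru_R$. Then $J_u\subset K(w,v)$ and $|u-f|^2\le\sum_R\chi_R|u_R-f|^2$. Furthermore,

$$\nabla u=\sum_R\chi_R\nabla u_R+\sum_R(u_R-f)\otimes\nabla\chi_R .$$

By Young's inequality and the choice of $\omega$,

$$\alpha|\nabla u|^2\le\sum_R1_R\big((1+\varepsilon)\alpha|\nabla u_R|^2+8\varepsilon|u_R-f|^2\big).$$

Hence $E_f(K(w,v))\le(1+8\varepsilon)\sum_RE_f(K_R;R)$. For $w=Gf$, Proposition 5 now gives the desired inequality with

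$$Z=4\Lambda^5\sum_s\sum_{R\in\mathcal R_s}W_R .$$

The sum runs over all shifts, so $Z$ does not depend on $v$. The multiplicity bound gives $\sum_s\sum_Rm_R(f)\le2q^nm(f)$. By Proposition 4,

$$\mathbb EZ\le\kappa^{Cn}e^{-\varepsilon^2d/8}\,m(f).$$

The assumption on $d$ absorbs the factor $\kappa^{Cn}$. ∎

### 3.7. Consequences and Variants

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\mathbb E\,|m(Gf)-m(f)|\le4\varepsilon\,m(f).$$

*Moreover, for $\rho\ge1$, the energies $E_f(K(Gf,v))$ of all $v$ with $MS_{Gf}(v)\le\rho\,m(Gf)$ are bounded by one random variable with expectation at most $(1+2\varepsilon)\rho\,m(f)$.*

*Proof.* Inequality (21) gives $m(f)\le(1+\varepsilon)m(Gf)+Z$. Hence $(m(f)-m(Gf))_+\le\varepsilon m(f)+Z$. By (6), the expected negative part is at most the expected positive part. The second claim follows from (21) and (6). ∎

One can also dispense with a vectorial solver, at the price of a constant factor. Let $d_n=O(n\log n)$ be the value of $d$ in Theorem 1 for $\varepsilon=1/2$.

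**Corollary 2.** *Let $\Omega$ be a box, $f$ bounded, and $\xi$ a standard Gaussian vector in $\mathbb R^k$. Then*

$$\frac{m(f)}{3d_n}\le\mathbb E\,m(\xi\cdot f)\le m(f).$$

*From $d_n$ independent greyscale images $\xi_j\cdot f$ and $\rho$-approximate minimizers $v_j$ of their scalar problems, one obtains an edge set with expected energy at most $2d_n\rho\,m(f)$.*

*Proof.* The upper bound is (6) with $d=1$. Let $G$ have rows $\xi_j/\sqrt{d_n}$, and put $v=(v_j)_j/\sqrt{d_n}$. Then $MS_{Gf}(v)\le\sum_jMS_{\xi_j\cdot f}(v_j)$. By (21), the expected energy is at most $\frac32d_n\rho\,\mathbb E\,m(\xi\cdot f)+\frac12m(f)$. This proves the last claim, and letting $\rho\downarrow1$ proves the lower bound. ∎

## 4. Implementation

Let $\Omega$ be a box consisting of $N$ unit pixels. The discrete functional is the weak membrane energy [3]

$$MS_f(u)=\sum_x|u_x-f_x|^2+\sum_{x\sim y}\min\big(\alpha|u_x-u_y|^2,\lambda\big).\tag{22}$$

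An edge set is now a set of faces between neighboring pixels, and $J_v$ consists of the faces with $\alpha|v_x-v_y|^2>\lambda$. In (2), the gradient term becomes the sum over faces outside $K$. We count real arithmetic operations, comparisons, exponentials and symmetric eigendecompositions as elementary steps.

**Theorem 2.** *Theorem 1 and its corollaries hold for (22), with constants independent of $N$. For fixed $n$ and $\varepsilon$, the edge set $K(w,v)$ is computable in a number of steps polynomial in $N$ and $d$.*

*Proof.* We regard images and kernels as constant on pixels, and cells as unions of pixels. The proofs of Propositions 4 and 5 then apply unchanged, once the conclusions of Propositions 1–3 that they use are available. We supply these, treat very small $\alpha$ separately, and adapt the gluing.

*Sealing.* Let $L$ be the Laplacian of the current cell $S$, with the faces of the current edge set deleted, and let $\mathcal E(h)=\langle h,Lh\rangle$. Put $\Theta=16n(n+1)\eta^{-2}$ and $t_j=(1+1/n)^j$ for $j\ge0$. We test only the following sets and their complements in $S$:

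- intersections of $S$ with lattice cubes centered at its pixels;
- level sets of $h^x_t=e^{-tL}(1_{\{x\}}-1/|S|)$, for $x\in S$ and $t=t_j\le3\Theta N$.

Split off any of these that is cheap, and repeat. There are fewer than $N$ splits and polynomially many tests. The length estimate of Proposition 1 is unchanged.

At termination, the number $V(j)$ of pixels of $S$ within sup-distance $j$ of $x\in S$ satisfies $V(j+1)\ge V(j)+\eta V(j)^\beta$ while $V(j)\le|S|/2$. So $V^{1/n}$ grows by at least $\eta/(2n)$ per step, and Proposition 2(a) follows as before. Radii $r\le\sqrt n$ are handled inside the pixel itself.

The proof of (9) uses only the level sets of the function concerned. It therefore applies to each tested $h^x_{t_j}$, with $2\sqrt n$ in place of 2. The function $\varphi_x(t)=\|h_t^x\|_2^2$ is convex and nonincreasing, so

$$2\mathcal E(h^x_{t_j})=-\varphi_x'(t_j)\le(n+1)\varphi_x(t_{j-1})/t_j.$$

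As $\|h^x_t\|_1\le2$, we obtain $\varphi_x(t_j)^{1+2/n}\le\Theta\,\varphi_x(t_{j-1})/(2t_j)$. Induction from $\varphi_x\le1$ gives $\varphi_x(t_j)\le(\Theta/t_j)^{n/2}$. By monotonicity,

$$\varphi_x(t)\le2(\Theta/t)^{n/2}+1/N\qquad\text{for all }t>0.$$

This is the heat kernel bound needed for Proposition 2(c).

At the first $t_j\ge\Theta(2|S|)^{2/n}$, we have $\operatorname{tr}(e^{-2t_jL}-\Pi)=\sum_x\varphi_x(t_j)\le1/2$. The spectral gap of $L$ is thus $\gtrsim|S|^{-2/n}$, which gives Proposition 2(b). It also shows that cells are connected through faces outside the edge set. They therefore refine every partition whose boundaries belong to that set.

*Dyadic selection.* Begin the selection in Proposition 3 at single pixels. A selected pixel becomes a cell, and on it we put $c_S=w$, so that $g=0$. An unselected pixel has density below $\tau$, so the required mass bound also holds on its subcubes. All other cubes are treated as before.

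*Gluing for $\alpha>1/(4\kappa)$.* Use marked intervals of $\omega=1+\lceil\kappa\sqrt\alpha\rceil$ pixels. The boxes are still short. Let the cutoffs pass linearly from 1 to 0 between the first and last pixel of each marked interval. Then $R$ contains the support of $\chi_R$ and its neighbors, and

$$u_x-u_y=\sum_R\chi_R(x)\big(u_R(x)-u_R(y)\big)+\sum_R\big(\chi_R(x)-\chi_R(y)\big)\big(u_R(y)-f(y)\big).$$

Since $\sum_R|\chi_R(x)-\chi_R(y)|\le2/(\omega-1)$, Young's inequality again gives the factor $1+8\varepsilon$.

*The case $\alpha\le1/(4\kappa)$.* Here $\alpha\|L\|\le\varepsilon$ for every edge set. Hence

$$\tilde E_h(K)=\sum_{xy\notin K}\alpha|\delta h|^2+\lambda\mathcal H(K)$$

lies between $E_h(K)$ and $(1+\varepsilon)E_h(K)$. Take $K=\{\alpha|\delta w|^2>\lambda\}$, which minimizes $\tilde E_w$. Then $E_f(K)\le(1+\varepsilon)^3MS_w(v)+Z$, where $Z$ is the sum of $\alpha|\delta f|^2$ over contracted neighboring pairs outside $K$. By (5),

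$$\mathbb EZ\le Ce^{-\varepsilon^2d/8}\sum_{x\sim y}\min(\alpha|\delta f|^2,\lambda)\le2Ce^{-\varepsilon^2d/8}m(f).\qquad∎$$

The full procedure is to project, run any solver on the $d$ projected channels, compute $K$, and minimize (2) for this $K$. The last step consists of $k$ linear problems with a common matrix. Only the first and last steps involve $k$, and both are linear in it. In particular, a solver whose cost is exponential in the number of channels is only ever run with $d$ of them.

## 5. Test Cases

We now test the size of $d$ on two explicit families of images. In both, $\Omega$ is the unit cube.

### 5.1. A Single Edge

**Proposition 6.** *Fix $\alpha$ and $\lambda$, and let $k\ge4096\,d$. Let $A:\mathbb R^k\to\mathbb R^d$ be any random linear map chosen independently of the image. For every measurable, possibly randomized rule that produces an edge set $K$ from $A$ and $Af$, there is a nonconstant image with*

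$$\mathbb E\,E_f(K)\ge\Big(1+\frac1{32\sqrt d}\Big)m(f).$$

*Proof.* Let $\psi$ be the multiple of $1_{\{x_1>1/2\}}$ with $D_\emptyset(\psi)=\lambda$. On almost every line in direction $x_1$, a competitor either jumps or has one-dimensional energy at least $\lambda$. Hence $D_K(\psi)+\lambda\mathcal H(K)\ge\lambda$ for every $K$. For $f=a\psi$ with $a\in\mathbb R^k$, and $y=D_K(\psi)/\lambda\in[0,1]$, it follows that

$$E_f(K)\ge\lambda\big(1+(|a|^2-1)y\big),\qquad m(f)\le\lambda\min(|a|^2,1).$$

Put $\theta=1/(4\sqrt d)$, and draw $a$ from one of the two laws $N(0,(1\pm\theta)I/k)$. The rule sees at most $d$ orthogonal coordinates of $a$. The relative entropy between the two observations is thus at most $d\theta^2/(1-\theta)^2\le1/9$. By Pinsker's inequality, $|\mathbb E_+y-\mathbb E_-y|\le1/2$.

Also $\mathbb E_\pm\big||a|^2-(1\pm\theta)\big|\le2/\sqrt k\le\theta/8$. The two expected energies therefore sum to at least $\lambda(2-3\theta/4)$. The two expected minima sum to at most $\lambda(2-\theta)$. So some $a\ne0$ has expected excess at least $\lambda\theta/8\ge m(f)/(32\sqrt d)$. ∎

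### 5.2. A Color Ramp

**Proposition 7.** *For $k=n$, $f(x)=x$, $\alpha=\infty$ and $\lambda=\sqrt n$,*

$$\mathbb E\,m(Gf)\le24\,(d/n)^{1/3}\,m(f).$$

*Proof.* We have $\sqrt n\,\mathcal H(J_u)\ge\sum_i\int_{J_u}|\nu_i|\,d\mathcal H$, where $\nu$ is the normal to $J_u$. On almost every line in direction $x_i$, the channel $u_i$ either jumps or is constant. Hence $m(f)\ge n/12$.

For the upper bound we use the random ball partition of [6]. Fix $G$ and a radius $r$. Choose $z_1,z_2,\dots$ independently and uniformly in a bounded set $U\subset\mathbb R^d$ containing the $r$-neighborhood of $G\Omega$. Let $v(x)$ be the first $z_j$ with $|Gx-z_j|<r$. The data term is at most $r^2$.

Approximating $1_{B_r}$ by smooth radial functions and using Fubini's theorem gives

$$\int P(\{x:|Gx-z|<r\})\,dz\le\int_{\partial B_r}|G^T\nu|\le|\partial B_r|\,\|G\|_F/\sqrt d .$$

A given point escapes the first $j-1$ balls with probability $(1-|B_r|/|U|)^{j-1}$. Summing over $j$, the expected jump area is at most

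$$\frac{|\partial B_r|}{|B_r|}\cdot\frac{\|G\|_F}{\sqrt d}=\frac{\sqrt d\,\|G\|_F}r.$$

Since $\mathbb E\|G\|_F\le\sqrt n$, we obtain $\mathbb E\,m(Gf)\le r^2+n\sqrt d/r$. Take $r^3=n\sqrt d$. ∎

## 6. Conclusion

For the quadratic Mumford-Shah model on a box, the number of channels needed for a given accuracy is bounded in terms of that accuracy and the dimension of the domain. This holds for the optimal value and for the recovery of near-optimal edges, in the continuum and on every pixel grid.

The result is a reduction, so the problem with $d$ channels still has to be solved. The constants are not optimized, and nothing is gained for three-channel images. The nonconvex data terms allowed in [22] are not covered. The lower bounds give the order $\max(n,\varepsilon^{-2})$, and we do not know whether the product $n\varepsilon^{-2}$ or the logarithm is needed.
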